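# Sharp Worst-Case Last-Iterate Rates for the Inertial Ball-Relaxed CQ Algorithm with Normalized Step Sizes

Claude

*Autonomous unpublished manuscript*

Li, Wu, and Wang proposed an inertial relaxed CQ algorithm with prescribed step lengths $\sigma_n$ and proved that its residual tends to zero along a subsequence. We study how much of this survives at the last iterate. The worst case is taken over problems of arbitrary dimension with 1-strongly convex constraint functions and a fixed, sufficiently large subgradient bound. The worst-case constraint violation of the best iterate has order $1/(\sigma_1+\dots+\sigma_n)$. That of the last iterate is at least a constant times $n^{-1/4}$ for infinitely many $n$, for every admissible step sequence and every admissible inertial rule based on the iterates. For $\sigma_n=\sigma_1n^{-p}$, $1/2<p<1$, with inertial terms of norm at most $\sigma_n^2$, its exact order is $n^{-\min\{p/3,\,1-p\}}$, so the exponent $1/4$ is sharp. Without strong convexity, we construct for every admissible step sequence a problem in $\ell^2$ on which the residual of the half-space version, run without inertia, does not tend to zero.

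## 1. Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Its data are real Hilbert spaces $H_1,H_2$, closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and a bounded linear operator $A:H_1\to H_2$. One seeks a point of

$$S=\{x\in C: Ax\in Q\}. \tag{1}$$

Byrne's CQ algorithm [2] requires the projections $P_C$ and $P_Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le 0\}$, Yang [3] replaced them by projections onto half-spaces. When $c$ and $q$ are strongly convex with moduli $\alpha$ and $\beta$, balls can be used instead [4]. At a point $w_n$, with $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, these are

$$\begin{aligned}
C_n&=\{x: c(w_n)+\langle\xi_n,x-w_n\rangle+\tfrac\alpha2\|x-w_n\|^2\le0\},\\
Q_n&=\{y: q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle+\tfrac\beta2\|y-Aw_n\|^2\le0\}.
\end{aligned}\tag{2}$$

The choice $\alpha=\beta=0$ gives back the half-spaces. Put $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$.

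Li, Wu, and Wang [5, Algorithm 1] combined (2) with inertia and with the normalized step size of [6]:

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
x_{n+1}&=P_{C_n}\Big(w_n-\sigma_n\frac{\nabla f_n(w_n)}{\|\nabla f_n(w_n)\|}\Big).
\end{aligned}\tag{3}$$

The quotient is read as $0$ when the gradient vanishes. The parameters $\theta\in[0,1)$ and $\sigma_n,\varepsilon_n>0$ satisfy

$$\begin{gathered}
\sum\sigma_n=\infty,\qquad \sum\sigma_n^2<\infty,\qquad \sum\varepsilon_n<\infty,\\
0\le\theta_n\le\theta,\qquad \theta_n\|x_n-x_{n-1}\|\le\varepsilon_n.
\end{gathered}\tag{4}$$

They showed that $\liminf f_n(w_n)=0$ and deduced that a subsequence converges weakly to a solution. This leaves open how nearly feasible the iterate is when one actually stops.

Linear rates for CQ methods with other step sizes are known under regularity conditions; see Cegielski, Reich, and Zalas [7]. For prescribed steps, the closest results concern the subgradient method with exact projections, whose last iterate loses only a logarithmic factor [8–10]. Kornowski and Shamir [11] recently proved that its optimal last-iterate rate under one fixed step sequence is $\sqrt{\log n/n}$. Zamani and Glineur [12] obtained the last-iterate order $n^{-1/4}$ for Polyak's step size, which is a different step rule, on functions that need not be strongly convex.

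We show that relaxing the projection in (3) costs a power of $n$, even under strong convexity. Let $E_n$ be the worst-case value of $\max\{c(x_n),q(Ax_n),0\}$ over the class of Section 3. In this class $\alpha=\beta=1$, the dimension is free, and the subgradient bound satisfies (10). Our main result states that, for every inertial rule based on the iterates and every $1\le M\le n-2$,

$$E_{n+1}\ge\frac{(1-\theta)^2}{136}\min\Big\{\sigma_1,\ \frac1{\sqrt M},\ \sum_{k=n-M}^{n-1}\sigma_k\Big\}. \tag{5}$$

For power steps, the best choice of $M$ gives the cube root of $\sigma_n$. We deduce that no parameters satisfying (4) give $E_n=o(n^{-1/4})$. For $\sigma_n=\sigma_1n^{-p}$ with $1/2<p<1$ and $\varepsilon_n\le\sigma_n^2$, we prove

$$E_n\asymp n^{-\min\{p/3,\,1-p\}}. \tag{6}$$

With the same parameters and the exact projection $P_C$, the order is $n^{p-1}$. Finally, when $\alpha=0$, the lower limit in [5] cannot be replaced by a limit for any step sequence in (4). To our knowledge, these results are new.

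Section 2 contains the auxiliary lemmas. Section 3 proves the lower and upper bounds, Section 4 treats half-spaces, and Section 5 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $t_+=\max\{t,0\}$. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for large $n$. We fix $B>2$ and denote by $\mathbb B$ the closed ball of radius $B$ about the origin.

**Definition 1.** A function $c:H\to\mathbb R$ is *1-strongly convex* if $c-\frac12\|\cdot\|^2$ is convex.

**Lemma 1** (see [13]). *For a nonempty closed convex set $C$, the projection $P_C$ is nonexpansive, and*

$$\|P_Cx-y\|^2\le\|x-y\|^2-\operatorname{dist}(x,C)^2,\qquad x\in H,\ y\in C. \tag{7}$$

The next estimate refines the error bound in [7, Example 2.10].

**Lemma 2.** *Let $c$ be continuous and 1-strongly convex, and let $C=\{c\le0\}$. Then*

$$c(x)_+\ge\tfrac12\operatorname{dist}(x,C)\,\|x-y\|,\qquad x\in H,\ y\in C. \tag{8}$$

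*Proof.* Let $x\notin C$, and let $t_0$ be the largest $t\in[0,1)$ with $y+t(x-y)\in C$. For $t_0<t<1$,

$$0<c(y+t(x-y))\le tc(x)-\tfrac12t(1-t)\|x-y\|^2.$$

Divide by $t$, let $t\downarrow t_0$, and use $(1-t_0)\|x-y\|\ge\operatorname{dist}(x,C)$. ∎

**Lemma 3.** *Let $b_1,\dots,b_{n-1}\ge0$ have sum $b$.*

*(i) If $\chi_k\ge0$ and $\chi_{k+1}^2\le(\chi_k+b_k)^2+\sigma_k^2$ for $k<n$, then $\chi_n\le\chi_1+b+(\sum_{k<n}\sigma_k^2)^{1/2}$.*

*(ii) Let $\chi_0=\chi_1=0$ and $s_k=\chi_k+\theta_k(\chi_k-\chi_{k-1})$, where $0\le\theta_k\le\theta<1$. If $\chi_{k+1}\le s_k+b_k$ for $k<n$, then $\max\{\chi_n,s_n\}\le b/(1-\theta)$.*

*Proof.* Part (i) follows by induction from the triangle inequality in $\mathbb R^2$.

For (ii), put $p_k=(\chi_k-\chi_{k-1})_+$ and $P=\sum_{k\le n}p_k$. Summing $p_{k+1}\le\theta p_k+b_k$ gives $P+\theta p_n\le\theta P+b$. Hence $P\le b/(1-\theta)$ and $\max\{\chi_n,s_n\}\le P+\theta p_n\le b/(1-\theta)$. ∎

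The following lemma realizes prescribed step directions by a strongly convex constraint. It is a variant of Afriat's construction in revealed preference theory [14].

**Lemma 4.** *Let $e_*\in H$ be a unit vector, let $w_1,\dots,w_n,z\in e_*^\perp\cap\mathbb B$, and let $d_1,\dots,d_n\in e_*^\perp$ be unit vectors. Suppose that, for some strict total order $\prec$ on $\{1,\dots,n\}$,*

$$\langle d_k,z-w_k\rangle>0\ \text{ for all }k,\qquad \langle d_k,w_j-w_k\rangle>0\ \text{ for }k\prec j. \tag{9}$$

*Then there are an operator $A$ on $H$ with $\|A\|=1$ and a continuous 1-strongly convex function $q$, with subgradients bounded by $1+2B$ on $\mathbb B$, such that:*

*(i) $q(Az)=0$, and $q(Ax)\ge\langle x,e_*\rangle$ for all $x$;*

*(ii) for each $k$, $q$ is positive and differentiable at $Aw_k$, and $A^*\nabla q(Aw_k)$ is a negative multiple of $d_k$.*

*Proof.* Relabel so that $\prec$ is the usual order. Choose $\nu>0$ such that all inner products in (9) are at least $2\nu$. Put

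$$\mu_k=\Big(\frac{\nu}{2\nu+4B}\Big)^k,\qquad \varphi_k(x)=\mu_k(\nu-\langle d_k,x-w_k\rangle).$$

Then $\varphi_k(z)<0$ and $\varphi_k(w_k)=\mu_k\nu$. Moreover, $\varphi_j(w_k)<0$ for $j<k$, and $\varphi_j(w_k)\le\mu_k\nu/2$ for $j>k$.

For $0<\delta<1$, let $Ae_*=e_*$ and $A=\delta I$ on $e_*^\perp$. Define $q=\max\{q_1,\dots,q_n,q_*\}$, where

$$\begin{aligned}
q_k(y)&=\mu_k(\delta\nu-\langle d_k,y-\delta w_k\rangle)+\tfrac12\|y-\delta w_k\|^2,\\
q_*(y)&=\langle y,e_*\rangle+\tfrac12\|y-\delta z\|^2.
\end{aligned}$$

Strong convexity, the subgradient bound, and the inequality in (i) are immediate.

On $e_*^\perp\cap\mathbb B$ we have $q_k(Ax)=\delta\varphi_k(x)+O(\delta^2)$ and $q_*(Ax)=O(\delta^2)$. So for small $\delta$, $q(Az)=q_*(Az)=0$, and at $Aw_k$ the piece $q_k$ is positive and strictly largest. Thus $A^*\nabla q(Aw_k)=-\delta\mu_kd_k$. ∎

## 3. Convergence Analysis

In this section, $\alpha=\beta=1$. Let $\mathcal P$ be the class of problems (1), in arbitrary real Hilbert spaces, with the following properties:

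- $c$ and $q$ are continuous and 1-strongly convex, and their subgradients on $\mathbb B$ have norm at most $L$;
- $\|A\|\le1$ and $0\in C$;
- $S$ contains a point $z$ with $\|z\|\le1$.

Strong convexity gives $C\subseteq C_n$ and $Q\subseteq Q_n$. The functions $c$ and $F=q\circ A$ are $L$-Lipschitz on $\mathbb B$.

**Algorithm 1** (see [5]). Fix parameters as in (4) and an *inertial rule*, that is, a choice of $\theta_n$ as a function of $n,x_0,\dots,x_n$ that obeys (4). Start from $x_0=x_1=0$ and iterate (2) and (3).

We omit the stopping test $x_{n+1}=w_n$ of [5], which is not met at any step used in our examples. Throughout the section we assume

$$B\ge2+\sum_{k\ge1}\varepsilon_k+\Big(\sum_{k\ge1}\sigma_k^2\Big)^{1/2},\qquad L\ge\frac{5B}{1-\theta}. \tag{10}$$

The first condition keeps the iterates in $\mathbb B$. As for the second, strong convexity already forces $L\ge B$.

Write $\Sigma_n=\sigma_1+\dots+\sigma_n$ and $V(x)=\max\{c(x),q(Ax),0\}$, and set

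$$E_n=\sup V(x_n),\qquad E_n^{\rm best}=\sup\min_{1\le k\le n}V(x_k).$$

The suprema run over $\mathcal P$ and over all choices of subgradients. The letter $K$ denotes constants that depend only on $B$ and $L$.

**Lemma 5.** *For a problem in $\mathcal P$, put $g_k=A^*\zeta_k$. Let $h_k=\sigma_k/\|g_k\|$ if $F(w_k)>0$ and $h_k=0$ otherwise, and let $v_k=w_k-h_kg_k$. Then $x_{k+1}=P_{C_k}v_k$ and $x_k,w_k,v_k\in\mathbb B$. For every $y\in C\cap\mathbb B$,*

$$\begin{aligned}
\|x_{k+1}-y\|^2\le{}&\|x_k-y\|^2-2h_k(F(w_k)-F(y))\\
&-\operatorname{dist}(v_k,C_k)^2+\sigma_k^2+4B\varepsilon_k.
\end{aligned}\tag{11}$$

*Proof.* If $F(w_k)\le0$, then $Aw_k\in Q_k$ and $\nabla f_k(w_k)=0$. Otherwise $Aw_k$ lies outside the ball $Q_k$, whose center is $Aw_k-\zeta_k$. Then $\nabla f_k(w_k)$ is a positive multiple of $g_k$, and $g_k\ne0$ because $\langle g_k,w_k-z\rangle\ge F(w_k)>0$. This proves $x_{k+1}=P_{C_k}v_k$.

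By convexity,

$$\|v_k-y\|^2\le\|w_k-y\|^2-2h_k(F(w_k)-F(y))+\sigma_k^2.$$

In particular, $\|x_{k+1}-z\|^2\le\|v_k-z\|^2\le(\|x_k-z\|+\varepsilon_k)^2+\sigma_k^2$. By Lemma 3(i) and (10), the points $x_k,w_k,v_k$ lie within $B-1$ of $z$, and hence in $\mathbb B$. Now (11) follows from (7) and $\|w_k-y\|^2\le\|x_k-y\|^2+4B\varepsilon_k$. ∎

We begin with the best iterate.

**Theorem 1.** *Under (4) and (10), for all $n\geq1$,*

$$\frac{1-\theta}{8(1+\Sigma_n)}\le E_n^{\rm best}\le\frac K{\Sigma_n}.$$

*Proof.* Sum (11) with $y=z$, and use $h_k\ge\sigma_k/L$ when $F(w_k)>0$. This gives

$$\sum_k\sigma_kF(w_k)_++\sum_k\operatorname{dist}(v_k,C_k)^2\le K. \tag{12}$$

By the definition of $C_k$,

$$c(w_k)_+\le L\operatorname{dist}(w_k,C_k). \tag{13}$$

The right side is at most $L(\operatorname{dist}(v_k,C_k)+\sigma_k)$, and $V(x_k)\le V(w_k)+L\varepsilon_k$. The Cauchy–Schwarz inequality now yields $\sum\sigma_kV(x_k)\le K$, which proves the upper bound.

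For the lower bound, work in $\mathbb R^2$ with $\eta=(1-\theta)/(4(1+\Sigma_n))$, $A=\operatorname{diag}(\eta,1)$, $z=(1,0)$, and

$$c(x)=\tfrac12(\|x\|^2-B^2),\qquad q(y)=\eta-y_1+|y_2|+\tfrac12\|y-Az\|^2.$$

This problem lies in $\mathcal P$. Since $C_k=C=\mathbb B$, we have $x_{k+1}=v_k$. Always select $1$ or $-1$ as the subgradient of $|\cdot|$, so that $\|g_k\|\ge1$.

While the first coordinate of $w_k$ lies in $[0,1/2]$, the step adds to it a number in $[0,2\eta\sigma_k]$. By induction and Lemma 3(ii), for $k\le n$ the first coordinate of $x_k$ is nondecreasing, and those of $x_k$ and $w_k$ stay in $[0,1/2]$. Hence $F(x_k)\ge\eta/2$ for all $k\le n$. ∎

We come to the main result. In the example below, $C$ is a set of size $\rho$ cut out by many large balls and one small ball. Projections onto the large balls need about $\rho^{-2}$ steps to pull the iterate back toward $C$, so the last $\rho^{-2}$ gradient steps can accumulate. The final projection is onto the small ball, and it moves the iterate a distance of order $\rho$ in a direction in which $q\circ A$ is steep. Using a new coordinate at every step is a standard device in lower bounds [9, 15].

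**Theorem 2.** *Assume (4) and (10). For every inertial rule and all integers $1\le M\le n-2$, there is a problem in $\mathcal P$ with $H_1=H_2=\mathbb R^{n+2}$ such that*

$$q(Ax_{n+1})\ge\frac{(1-\theta)^2}{136}\,\rho,\qquad \rho=\min\Big\{\sigma_1,\frac1{\sqrt M},\sum_{k=n-M}^{n-1}\sigma_k\Big\}. \tag{14}$$

*The subgradients used in the first $n$ steps are unique.*

*Proof.* Set $\vartheta=1-\theta$, $m=n-M\ge2$, and

$$\begin{gathered}
\ell=\frac{4B}\vartheta,\qquad \gamma=\frac\vartheta{8B^2},\qquad b=\frac{\vartheta\rho}2,\\
\eta=\frac1n\min\Big\{\frac{b^2}{32},\ 2^{-n-1}\min_{j\le n}\sigma_j\Big\}.
\end{gathered}$$

Note that $\ell^{-2}=\gamma\vartheta/2$. Let $t_k=0$ for $k<m$, and let $t_k=b/\sum_{j=m}^{n-1}\sigma_j$ for $m\le k\le n$. Then $t_k\le1/2$ and $\sum_{k<n}t_k\sigma_k=b$.

Take an orthonormal basis $e_0,\dots,e_n,e_*$. We write $x^{(j)}=\langle x,e_j\rangle$ and compare vectors coordinatewise. Put $a_k=\ell e_k$ for $k<n$ and $a_n=\rho e_*$. For $1\le k\le n$, define

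$$\begin{aligned}
d_k&=t_ke_0+\sqrt{1-t_k^2}\,e_k,\\
c_k(x)&=\tfrac12(\|x\|^2-\rho^2)-\langle a_k,x\rangle-k\eta.
\end{aligned}$$

The set $\Omega_k=\{c_k\le0\}$ contains $0$. It is the ball with center $a_k$ and radius $r_k$, where $r_k^2=\|a_k\|^2+\rho^2+2k\eta$.

Starting from $x_0=x_1=0$, define $w_k$ by the given inertial rule, and set

$$\begin{aligned}
v_k&=w_k+\sigma_kd_k,\\
x_{k+1}&=P_{\Omega_k}v_k=\lambda_kv_k+(1-\lambda_k)a_k,
\end{aligned}\tag{15}$$

where $\lambda_k^{-1}=\max\{1,\|v_k-a_k\|/r_k\}$. We first study this recursion and then show that it is a run of Algorithm 1.

For $k\le n$, both $x_k$ and $w_k$ lie in the span of $e_0,\dots,e_{k-1}$. For $k\le m$, they are also orthogonal to $e_0$. Furthermore,

$$\|x_{k+1}\|^2\le\|v_k\|^2\le(\|x_k\|+\varepsilon_k+t_k\sigma_k)^2+\sigma_k^2.$$

So Lemma 3(i) gives $x_k,w_k\in\mathbb B$ for $k\le n$ and $v_k\in\mathbb B$ for $k<n$. Put $\phi_k=\|x_k\|^2-\rho^2$ and $u_k=\|v_k\|^2-\rho^2$.

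*Step 1.* We claim that, for $2\le k\le n$,

$$\phi_k\ge0,\qquad (1+\gamma\phi_k)x_k\ge x_{k-1}+\sigma_{k-1}d_{k-1}\ge0. \tag{16}$$

Since $v_1=\sigma_1e_1\in\Omega_1$ and $\sigma_1\ge\rho$, this holds for $k=2$.

Suppose it holds for some $k\le n$. Then $x_k-x_{k-1}\ge-\gamma\phi_kx_k$, and $\gamma\phi_k\le\gamma B^2=\vartheta/8$. Therefore

$$\begin{gathered}
v_k\ge w_k\ge(1-\theta\gamma\phi_k)x_k\ge0,\\
u_k\ge\phi_k-2\gamma\phi_k\|x_k\|^2\ge(1-\vartheta/4)\phi_k\geq0.
\end{gathered}\tag{17}$$

Now let $k<n$. As $\langle v_k,a_k\rangle\ge0$, we have $\|v_k-a_k\|^2\le r_k^2+u_k$, and so $\lambda_k^{-2}\le1+u_k/\ell^2$. Since $x_{k+1}\ge\lambda_kv_k\geq0$, it follows that

$$\phi_{k+1}\ge(1-u_k/\ell^2)\|v_k\|^2-\rho^2\ge(1-\vartheta/16)u_k\ge0$$

and

$$x_{k+1}\ge\lambda_k(1-\theta\gamma\phi_k)(x_k+\sigma_kd_k).$$

We have $\lambda_k^{-1}\le1+\gamma\vartheta u_k/4$, and (17) gives $\theta\phi_k\le(1-3\vartheta/4)u_k$. Hence

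$$\begin{aligned}
\frac1{\lambda_k(1-\theta\gamma\phi_k)}-1
&\le\gamma\,\frac{\vartheta u_k/4+\theta\phi_k}{1-\vartheta/8}
\le\gamma\,\frac{1-\vartheta/2}{1-\vartheta/8}\,u_k\\
&\le\gamma(1-\vartheta/16)u_k\le\gamma\phi_{k+1}.
\end{aligned}$$

This proves (16) for $k+1$. Thus (16) and (17) hold for $2\le k\le n$.

*Step 2.* We show that $\phi_n\ge b^2/4$. For $m\le k\le n$, put $y_k=x_k+\sum_{j=k}^{n-1}\sigma_jd_j$. By (16),

$$0\le x_k\le y_k\le(1+\gamma\phi_{k+1})y_{k+1},\qquad m\le k<n.$$

Let $\kappa=b^2/\rho^2\le1/4$. Since $M\rho^2\le1$, we have $2\gamma Mb^2\le\kappa/4$.

Suppose that $\phi_n<b^2/4$. If $m\le k<n$ and $\phi_j<b^2$ for all $k<j\le n$, then

$$\|y_k\|^2\le\exp(2\gamma Mb^2)\|x_n\|^2\le\rho^2\exp(\kappa/4)(1+\kappa/4)<\rho^2+b^2.$$

In particular, $\phi_k<b^2$. Backward induction therefore gives $\|y_m\|^2<\rho^2+b^2$. But $y_m\ge x_m+be_0\geq0$, $x_m\perp e_0$, and $\|x_m\|\ge\rho$, which is a contradiction.

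*Step 3.* We compute the last projection. By (17) and Step 2, $u_n\ge3b^2/16$. As $v_n\perp e_*$, we have $\|v_n-a_n\|^2=2\rho^2+u_n$, whereas $r_n^2\le2\rho^2+b^2/16$. Thus

$$1-\lambda_n^2\ge\frac{b^2/8}{2\rho^2+3b^2/16}\ge\frac{b^2}{17\rho^2},$$

and consequently

$$\langle x_{n+1},e_*\rangle=(1-\lambda_n)\rho\ge\frac{b^2}{34\rho}=\frac{\vartheta^2\rho}{136}. \tag{18}$$

*Step 4.* We construct $c$. The factors $1+\gamma\phi_k$ in (16) are at most $2$, and (17) gives $w_k\ge x_k/2$. Hence

$$w_k^{(j)}\ge2^{-n-1}\sigma_j\ge n\eta,\qquad 1\le j<k\le n. \tag{19}$$

Let $c=\max_kc_k$. For $j>k$, we have $c_j(w_k)-c_k(w_k)=(k-j)\eta<0$. For $j<k$, (19) gives $c_j(w_k)-c_k(w_k)=(k-j)\eta-\ell w_k^{(j)}<0$. So $c=c_k$ near $w_k$, and the set $C_k$ in (2) is exactly $\Omega_k$.

The function $c$ is 1-strongly convex, its subgradients on $\mathbb B$ are bounded by $B+\ell\le L$, and $c(0)<0$. The point

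$$z=\frac\rho2\Big(e_0+\frac{e_1+\dots+e_n}{\sqrt n}\Big)$$

satisfies $z\ge0$ and $\|z\|<\rho\le1$, so $c(z)<0$.

*Step 5.* We construct $A$ and $q$. Put $s_k=w_k^{(0)}\ge0$. Since $x_{k+1}^{(0)}\le s_k+t_k\sigma_k$, Lemma 3(ii) gives $s_k\le b/\vartheta=\rho/2$ for $k\le n$. Therefore

$$\langle d_k,z-w_k\rangle=t_k\Big(\frac\rho2-s_k\Big)+\sqrt{1-t_k^2}\,\frac\rho{2\sqrt n}>0.$$

Declare $k\prec j$ if $s_k<s_j$, or if $s_k=s_j$ and $k<j$. For $k\prec j$, both terms on the right of

$$\langle d_k,w_j-w_k\rangle=t_k(s_j-s_k)+\sqrt{1-t_k^2}\,w_j^{(k)}$$

are nonnegative. If $j>k$, the second is positive by (19). If $j<k$, then $s_j>s_k\ge0$, which forces $m<j<k$, and so the first is positive. Thus (9) holds.

Take $A$ and $q$ from Lemma 4. The resulting problem belongs to $\mathcal P$. By Lemma 5 and induction, the first $n$ steps of Algorithm 1 coincide with (15). Now (14) follows from (18) and Lemma 4(i). ∎

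As in [11], we next balance a bound that penalizes long steps against one that penalizes short steps.

**Corollary 1.** *Under (4) and (10), for every inertial rule,*

$$E_{n+1}\ge\frac{(1-\theta)^2}{136}\,n^{-1/4}\quad\text{for infinitely many }n.$$

*Proof.* Suppose not, and take $M=\lfloor\sqrt n\rfloor$. For all large $n$, Theorem 2 then forces

$$\Sigma_{n-1}-\Sigma_{n-M-1}<n^{-1/4}\le5\big(n^{1/4}-(n-M)^{1/4}\big).$$

By induction, $\Sigma_{n-1}-5n^{1/4}$ is bounded above. Theorem 1 now gives $\liminf n^{1/4}E_{n+1}\ge(1-\theta)/40$, which contradicts our supposition. ∎

It remains to show that these bounds are sharp. The next lemma compares the last iterate with earlier ones, an idea used by Shamir and Zhang [8].

**Lemma 6.** *Consider a problem in $\mathcal P$, and assume $\varepsilon_k\le\sigma_k^2$ for all $k$. Let $1\le n_0<n$ and $0<\Delta\le R$. Suppose that*

$$\operatorname{dist}(w_k,C)\le\Delta,\qquad\sigma_k\le\Delta,\qquad\|w_k-z\|\le R\qquad(n_0\le k<n).$$

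*Then $F(x_n)\le K\big(\Delta\log(2R/\Delta)+1/T\big)$, where $T=\sum_{k=n_0}^{n-1}\sigma_k$.*

*Proof.* Write $F_k=F(w_k)$ and $\Gamma=3BL\Delta$. If $n_0\le k<n$ and $F_k>0$, then $\sigma_k^2+4B\varepsilon_k\le(1+4B)L\Delta h_k$. For such $k$, and for $y\in C\cap\mathbb B$ with $F(y)\le t+L\Delta$, (11) gives

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2h_k(F_k-t-\Gamma). \tag{20}$$

Let $t_0=\max\{2\Gamma,\min_{n_0\le k<n}F_k\}$. By (12), $t_0\le2\Gamma+K/T$. For $t\ge t_0$, let $i(t)$ be the last index $i\in[n_0,n)$ with $F_i\le t$, and put $U(t)=\sum_{i(t)<k<n}h_k$.

First use (20) with $y=z$ and $t=0$, and sum over $i(t_0)<k<n$. Since $\|x_{i(t_0)+1}-z\|\le2R$, we get $U(t_0)\le2R^2/\Gamma$.

Next fix $t\ge t_0$, and let $i=i(t)$ and $y=P_Cw_i$. Then $y\in\mathbb B$ because $0\in C$. Also $F(y)\le t+L\Delta$ and $\|x_{i+1}-y\|\le2\Delta\le\Gamma$. For $i<k<n$ we have $F_k>t$, and $F_k>t+2\Gamma$ once $k>i(t+2\Gamma)$. Summing (20) therefore yields

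$$\|x_n-y\|^2+4\Gamma U(t+2\Gamma)-2\Gamma U(t)\le\Gamma^2.$$

If $F(x_n)\ge t+3L\Gamma$, then $\|x_n-y\|\ge2\Gamma$, and hence $U(t)\ge2U(t+2\Gamma)+\Gamma$.

Consequently, if $F(x_n)\ge t_0+2J\Gamma+3L\Gamma$ for an integer $J\ge0$, then $2^J\Gamma\le U(t_0)\le2R^2/\Gamma$. This implies $J\le2\log_2(R/\Delta)$, and the lemma follows. ∎

**Theorem 3.** *Assume (4), (10), and $\varepsilon_k\le\sigma_k^2$ for all $k$. For $m\ge1$ and $n>3m$,*

$$E_n\le K\Big(\sup_{k\ge m}\sigma_k^{1/3}+\frac1{\sqrt m}+\frac1{\sum_{k=3m}^{n-1}\sigma_k}\Big). \tag{21}$$

*Proof.* Put $\delta=\max\{\sup_{k\ge m}\sigma_k^{1/3},m^{-1/2}\}$. Since $V\le2BL$ on $\mathbb B$, we may assume $\delta\le1$. Let

$$D_k=\operatorname{dist}(w_k,C)\le B,\qquad r=\operatorname{diam}(C\cap\mathbb B)\le2B,\qquad a=\frac1{32L^2}.$$

By (8) and (13), $\operatorname{dist}(w_k,C_k)\ge D_k\max\{D_k,r\}/(4L)$. For $k\ge m$, we also have $\|w_{k+1}-P_{C_k}w_k\|\le\sigma_k+\varepsilon_{k+1}\le2\delta^3$. Applying (7) to $C_k$ with $y=P_Cw_k$, we obtain

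$$D_{k+1}\le D_k\big(1-a\max\{D_k,r\}^2\big)+2\delta^3,\qquad k\ge m. \tag{22}$$

If $D_k>8L\delta$, then (22) gives $D_{k+1}\le D_k(1-aD_k^2/2)$, and so $D_{k+1}^{-2}\ge D_k^{-2}+a$. This cannot happen for all $k\in[m,2m]$, because $am\ge2(8L\delta)^{-2}$. Above the level $8L\delta$ the sequence decreases, and one step increases it by at most $2\delta^3$. Hence $D_k\le9L\delta$ for all $k\ge2m$.

If $r>\delta$, iterating (22) from $2m$ gives the better bound

$$D_k\le9L\delta\exp(-ar^2m)+\frac{2\delta^3}{ar^2}\le\frac{(9L+2)\delta^3}{ar^2},\qquad k\ge3m.$$

Set $s=\max\{1,r/\delta\}$. In both cases, for $k\ge3m$,

$$D_k\le K\delta s^{-2},\qquad\sigma_k\le\delta^3\le4B^2\delta s^{-2},\qquad\|w_k-z\|\le D_k+r\le K\delta s.$$

So Lemma 6 applies with $n_0=3m$, $\Delta=K_1\delta s^{-2}$, and $R=K_1\delta s$, for some $K_1=K_1(B,L)$. Since $s^{-2}\log(2s^3)$ is bounded for $s\ge1$, $F(x_n)$ is at most the right side of (21). Finally, $c(x_n)\le L(D_n+\varepsilon_n)\le K\delta$. ∎

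**Corollary 2.** *Assume (4) and (10), with $\sigma_n=\sigma_1n^{-p}$ and $\varepsilon_n\le\sigma_n^2$. For every inertial rule, the following hold.*

*(i) If $1/2<p<1$, then $E_n^{\rm best}\asymp n^{p-1}$ and $E_n\asymp n^{-\min\{p/3,\,1-p\}}$. In particular, $p=3/4$ gives $E_n\asymp n^{-1/4}$.*

*(ii) If $p=1$, then $E_n\asymp E_n^{\rm best}\asymp1/\log n$.*

*(iii) If $1/2<p<1$ and $P_{C_n}$ is replaced by $P_C$ in (3), then $E_n\asymp n^{p-1}$.*

*Proof.* Theorem 1 gives the order of $E_n^{\rm best}$, and $E_n\ge E_n^{\rm best}$. For (i), use Theorem 2 with $M=\lceil n^{2p/3}\rceil$ and Theorem 3 with $m=\lfloor n/4\rfloor$. For (ii), use Theorem 3 with $m=\lfloor\sqrt n\rfloor$.

For (iii), note that Lemmas 5 and 6 and estimate (12) require of $C_k$ only that it be a closed convex set containing $C$. With exact projections, $c(x_n)\le0$ and $\operatorname{dist}(w_k,C)\le\varepsilon_k$. For large $n$, apply Lemma 6 with $n_0=\lfloor n/2\rfloor$, $\Delta=\sigma_{n_0}$, and $R=2B$. This gives $E_n=O(n^{-p}\log n+n^{p-1})=O(n^{p-1})$. The example in Theorem 1 has $C_k=C$, so its lower bound still applies. ∎

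## 4. A Counterexample for Half-Space Relaxation

The numerical experiment in [5] uses half-spaces for $C_n$. In that setting, a single problem can keep the residual from tending to zero, even when $Q$ is a ball. The curve followed by our iterates is borrowed from Hundal's example for alternating projections [16].

**Theorem 4.** *Let $\{\sigma_n\}$ be any step sequence in (4), and let $\alpha=0$, $\beta\in\{0,1\}$, and $\theta_n\equiv0$. There is a consistent SFP in $\ell^2$, with $c$ convex and 1-Lipschitz, $q$ a 1-strongly convex quadratic, and $\|A\|=1$, on which a run of (3) from $x_0=x_1\in C$ satisfies*

$$\limsup_{n\to\infty}\|(I-P_{Q_n})Aw_n\|>\frac{\sigma_1}{15}.$$

*Proof.* Let $e_0,e_1,\dots$ be an orthonormal basis and $r=\sigma_1/3$. Set $Ae_0=e_0/4$, $Ae_j=0$ for odd $j$, and $Ae_j=e_j$ for even $j\ge2$. Let $q(y)=\frac12(\|y\|^2-r^2/16)$. Define a curve whose $j$th arc, $j\geq0$, is

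$$u(j\pi/2+\varphi)=\cos\varphi\,e_j+\sin\varphi\,e_{j+1},\qquad0\le\varphi\le\pi/2.$$

We choose division points $0=\psi_2<\psi_3<\cdots$ as follows. Cut arc $j$ into equal parts of length $\omega_j=\pi2^{-j-5}$. Then, for $j=1,3,5,\dots$ in turn, subdivide the first part of arc $j$ so finely that every later interval $[\psi_k,\psi_{k+1}]$ has $\sigma_k\le r\omega_{j+1}^2/2$. This is possible because $\sigma_k\to0$. The lengths $\delta_k=\psi_{k+1}-\psi_k$ satisfy $\delta_k\le\pi/32$ and $\sum\delta_k^2\le\pi^2/32<1/3$.

On arc $0$ and on the first part of each odd arc, $\|Au\|\le1/4$. Hence

$$\|Au(\psi_k)\|>1/4\quad\Longrightarrow\quad\sigma_k\le r\delta_k^2/2. \tag{23}$$

Let $\nu_k$ be the left derivative of $u$ at $\psi_{k+1}$. It is a unit vector with $\langle\nu_k,e_0\rangle\le0$, and direct computation gives

$$\langle\nu_k,u(\psi_k)\rangle=-\sin\delta_k,\qquad\langle\nu_k,u(\psi)\rangle\ge0\quad(\psi\ge\psi_{k+1}). \tag{24}$$

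Put $\mu_2=1$ and $\mu_{k+1}=\frac12\mu_k\sin\delta_k$, and define

$$c(x)=\sup_{k\ge2}\big(-\mu_k\langle\nu_k,x\rangle\big).$$

This function is convex and 1-Lipschitz, and it is nonnegative because $\mu_k\to0$. Clearly $0\in S$.

Take $x_0=x_1=-2re_0$. Then $c(x_1)=0$, so we may choose $\xi_1=0$, which gives $C_1=\ell^2$. Since $Ax_1\notin Q$, the first step gives $x_2=x_1+\sigma_1e_0=re_0$.

We claim that, for $k\ge2$,

$$x_k=r_ku(\psi_k),\qquad r\ge r_k\ge r\Big(1-\sum_{i=2}^{k-1}\delta_i^2\Big)>\frac{2r}3.$$

Assume this for $k$. By (24), the $k$th term in the definition of $c(x_k)$ equals $\mu_kr_k\sin\delta_k$. Earlier terms are nonpositive, and later terms are at most half as large. So $c$ agrees with its $k$th term near $x_k$, and $C_k=\{x:\langle\nu_k,x\rangle\ge0\}$.

Let $v_k$ be the point projected in (3). If $Ax_k\in Q$, then $v_k=x_k$. Otherwise $v_k=x_k-\sigma_ke_i$, where $i$ is the even index of the current arc, and (23) applies. In both cases $v_k$ lies in the plane of that arc, and

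$$\langle\nu_k,v_k\rangle\le-r_k\sin\delta_k+r\delta_k^2/2<0.$$

Therefore $x_{k+1}=r_{k+1}u(\psi_{k+1})$ with $r_{k+1}=\langle v_k,u(\psi_{k+1})\rangle$, and

$$r_k\ge r_{k+1}\ge r_k\cos\delta_k-r\delta_k^2/2\ge r_k-r\delta_k^2.$$

This proves the claim.

For infinitely many $k$, we have $u(\psi_k)=e_j$ with $j\ge2$ even, and then $\|Ax_k\|=r_k$. At these indices,

$$\|(I-P_{Q_k})Ax_k\|\ge\frac{q(Ax_k)}{\|\zeta_k\|}\ge\frac12\Big(r_k-\frac r4\Big)\ge\frac{5\sigma_1}{72}>\frac{\sigma_1}{15}.$$

Since $w_k=x_k$, the theorem follows. ∎

These iterates converge weakly to the solution $0$, so the example does not conflict with the weak convergence theorem of [5].

## 5. Conclusions

For the normalized inertial relaxed CQ algorithm, good behavior along a subsequence carries over only in part to the last iterate. With half-spaces, the residual need not tend to zero. With balls, on the class $\mathcal P$ and under (10), the best rate that one step sequence can guarantee at all iterates is exactly $n^{-1/4}$. It is attained by $\sigma_n=\sigma_1n^{-3/4}$ with $\varepsilon_n\le\sigma_n^2$, and no inertial rule obeying (4) improves it. Returning the best iterate, or projecting exactly onto $C$, gives exponents arbitrarily close to $1/2$.

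The hard problem in Theorem 2 depends on $n$, as does its dimension. We have not determined the rate in a fixed dimension or for step sequences tuned to a known stopping time.
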